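# Strongly Convergent Conditional Gradient with Augmented Lagrangian and Proximal Step under Non-Vanishing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of three convex functions under an affine constraint in a Hilbert space. The functions are accessed through a gradient, a proximal mapping and a linear minimization oracle, all inexact. We give a single-loop method whose primal and dual iterates converge strongly, almost surely, to a deterministic saddle point, with no uniqueness or uniform convexity assumption. None of the three errors has to vanish: the prox and a Lipschitz gradient may carry persistent heavy-tailed noise, and the linear minimization may succeed with any fixed positive probability. Under bounded variance, the almost sure ergodic rate is $O(k^{-1/2}\log k)$ for both optimality and feasibility. When the errors are small, a refinement keeps strong convergence and attains the optimal rate $O(k^{-1/2})$, with geometric decay of the infeasibility under a qualification condition. Finally, we show that no other norm condition can relax our assumption on systematic errors, whatever the algorithm.

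## 1 Introduction

### 1.1 Problem Statement

Let $\mathcal H_p,\mathcal H_v,\mathcal H_d$ be real Hilbert spaces, and let $T:\mathcal H_p\to\mathcal H_v$ and $A:\mathcal H_p\to\mathcal H_d$ be bounded linear operators. We are interested in the problem
$$\min_{x\in\mathcal H_p}\{\Phi(x):=f(x)+g(Tx)+h(x)\ :\ Ax=b\}\tag{$\mathscr P$}$$
and in its dual,
$$\min_{\mu\in\mathcal H_d}\ \Phi^*(-A^*\mu)+\langle\mu,b\rangle.\tag{$\mathscr D$}$$
The three functions are convex, and $C=\operatorname{dom}h$ is weakly compact. An algorithm may evaluate, with errors, the gradient of $f$, the prox of $g$, and the linear minimization oracle (LMO) $z\mapsto\operatorname{argmin}(h+\langle z,\cdot\rangle)$.

Silveti-Falls, Molinari and Fadili [1] analyzed ICGALP, an inexact version of their method [2] for this problem. Let $\gamma_k$ be the step sizes and $\Gamma_k=\sum_{i\le k}\gamma_i$. They assume that the conditional mean sizes of the errors are summable against $\gamma_k$. Their main theorem gives, almost surely, asymptotic feasibility, convergence of the Lagrangian values, weak convergence of the multipliers, and rates in terms of $\Gamma_k$. Their parameter conditions force $\Gamma_k=o(k^{1/3})$.

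### 1.2 Contribution and prior work

We weaken the hypotheses of that theorem and strengthen its conclusions. In the table, each pair of rates refers to optimality and feasibility, in that order.

| | [1] | This paper |
|---|---|---|
| Primal iterates | weak convergence if the solution is unique, strong if $\Phi$ is uniformly convex | strong convergence |
| Dual iterates | weak convergence | strong convergence |
| Errors | sizes summable against $\gamma_k$, the prox error being first divided by a parameter $\beta_k\to0$ | may persist in all three oracles |
| Ergodic rates | $1/\Gamma_k$ and $1/\sqrt{\Gamma_k}$ | $1/\Gamma_k$ for both |
| One sample of a Lipschitz gradient per step | slower than $k^{-1/4}$ and $k^{-1/8}$ | $k^{-1/2}\log k$ for both |
| Small errors, quadratic curvature, problem assumptions of [1] | slower than $k^{-1/3}$ and $k^{-1/6}$ | $k^{-1/2}$ and $e^{-ck}$ |

The last row is Theorem 4.6. The others follow from our main result, Theorem 4.4. It needs no bound on the subgradients of $g$, no Lipschitz continuity of $h$, no closed range and no interior point. Theorem 4.7 shows that its condition on systematic errors is the best possible.

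The algorithm has to change for these results to hold. ICGALP contains the Frank–Wolfe method, whose iterates can fail to converge even without errors [3].

*Rates.* The rate $O(k^{-1/2})$ is known for constrained conditional gradient methods [4, 5, 6]. It is optimal among methods that output convex combinations of LMO answers [7]. With stochastic gradients, the expected rate $O(k^{-1/3})$ of [8] has been improved to $O(k^{-1/2})$ [9, 10, 11]. These results concern values and feasibility, rather than convergence of the iterates.

*Iterates.* The closest works are the regularized conditional gradient methods [12, 13], which can select the solution of least norm. They work in $\mathbb R^d$, with neither $g$ nor the affine constraint. Their rate is $k^{-q}$, with $q<1$ for exact gradients, and with $q<1/2$ for smooth samples and sub-Gaussian noise. For exact gradients, Theorem 4.6 reaches the endpoint $q=1$. Strong convergence has also been studied for a projection-free method for variational inequalities [14], and for regularized or anchored stochastic gradient descent [15, 16]. We know of no earlier LMO method for $(\mathscr P)$ whose iterates converge strongly under persistent errors, or do so while keeping the optimal rate.

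*Borrowed ideas.* Algorithm 1 uses Halpern's anchoring [17], a proximal center as in [18], and a multiplier for $g$ as in [19]. Sending the noise to an auxiliary unconstrained sequence is related to [10, 11] and to normal map methods [20]. Relative and randomized LMOs appear in [4, 21, 22]. The rule for the regularization weight in Algorithm 2 is in the spirit of Morozov's discrepancy principle and of [23]. The feasibility step in Theorem 4.6(iii) is the iteration of Beck and Teboulle [24].

### 1.3 Organization

Section 2 fixes notation and recalls two facts about series. Section 3 presents the algorithm and the assumptions. The main results are proved in Section 4. Section 5 gives examples of persistent errors, and Section 6 concludes.

## 2 Notation and Preliminaries

We write $\Gamma_0(\mathcal H)$ for the proper convex lower semicontinuous functions on $\mathcal H$, $\iota$ for indicator functions, $\Pi$ for projections, and $D$ for the diameter of $C$. Random variables are strongly measurable. Given a filtration $(\mathcal F_k)$, we set $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

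It is convenient to merge $g$ with the constraint. On $\mathcal Y=\mathcal H_v\times\mathcal H_d$, let
$$Kx=(Tx,Ax),\qquad G(y,y')=g(y)+\iota_{\{b\}}(y'),$$
so that $\operatorname{prox}_G(y,y')=(\operatorname{prox}_gy,b)$. Let $\Phi^\star$ be the value of $(\mathscr P)$ and $\mathcal S$ its solution set. Define
$$\mathcal L(x,r,\mu)=f(x)+h(x)+G(r)+\langle\mu,Kx-r\rangle,\qquad \mathcal M=\{\mu\in\mathcal Y:\mathcal L(\cdot,\cdot,\mu)\ge\Phi^\star\}.$$
Both $\mathcal S$ and $\mathcal M$ are closed and convex. Taking $r=(Tx,b)$ shows that the second component of any $\mu\in\mathcal M$ solves $(\mathscr D)$.

**Lemma 2.1.** *Let $p\in[1,2]$, and let $X_k$ be $\mathcal F_{k+1}$-measurable with values in a Hilbert space. Suppose that $\sum_k(\|\mathbb E_kX_k\|+\mathbb E_k\|X_k\|^p)<\infty$ a.s. Then, a.s., $\sum_k\|X_k\|^p<\infty$ and $\sum_kX_k$ converges.*

*Proof.* A nonnegative adapted series with a.s. summable conditional means is a.s. summable [25]. This is the first claim. It implies that $X_k$ eventually equals $X_k'=X_k\mathbf 1_{\{\|X_k\|\le1\}}$. Moreover,
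$$\|\mathbb E_kX_k'\|\le\|\mathbb E_kX_k\|+\mathbb E_k\|X_k\|^p,\qquad \mathbb E_k\|X_k'\|^2\le\mathbb E_k\|X_k\|^p.$$
Thus $\sum\mathbb E_kX'_k$ converges absolutely. The martingale $\sum(X_k'-\mathbb E_kX_k')$ has finite predictable quadratic variation, so it converges too. ∎

The hypothesis of Lemma 2.1 is preserved when $X_k$ is multiplied by, or paired with, an a.s. bounded sequence of $\mathcal F_k$-measurable variables.

**Lemma 2.2.** *Let $t_k>0$ be nondecreasing and unbounded, and let $S_k=\sum_{i\le k}t_ie_i$.*

1. *If $\sum e_k$ converges in a Hilbert space, then $S_k=o(t_k)$.*
2. *If the $e_k$ are real and $(S_k)$ is bounded below, then so is $(\sum_{i\le k}e_i)$.*

*Proof.* The first claim is Kronecker's lemma. The second follows from $\sum_{i\le k}e_i=S_k/t_k+\sum_{i<k}S_i(1/t_i-1/t_{i+1})\ge(\inf_iS_i)/t_0$. ∎

## 3 Algorithm and Assumptions

We write $f=f_0+f_1$, where either term may be zero. The function $f_0$ has the general smoothness considered in [1]. The function $f_1$ has an $L$-Lipschitz gradient, which may be observed with persistent noise.

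Besides $x_k$, the method keeps a pair $w_k=(a_k,\mu_k)\in\mathcal H_p\times\mathcal Y$. This product space carries the Hilbert norm $\|(a,\mu)\|^2=\kappa\|a\|^2+\|\mu\|^2$. Set
$$\tau_0=1,\qquad\tau_{k+1}=1+\Gamma_k,\qquad\alpha_k=\gamma_k/\tau_{k+1}.$$

> **Algorithm 1.** Choose $x_0=a_0\in C$, $\mu_0\in\mathcal Y$, $\theta\in\,]0,1]$, and $\kappa>0$ with $\kappa\ge\max\{8L,4\|K\|^2\}$. For $k=0,1,\dots$:
>
> 1. Set $z_k=\nabla f_0(x_k)+K^*\mu_k+\kappa(x_k-a_k)+\lambda_k$.
> 2. With $\Delta_k(s)=h(x_k)-h(s)+\langle z_k,x_k-s\rangle$, find $s_k\in C$ such that $\Delta_k(s_k)\ge\theta\max_C\Delta_k-\lambda_k^s$.
> 3. Set $\hat s_k=x_k+(s_k-x_k)/\theta$ and $x_{k+1}=x_k+\gamma_k(\hat s_k-x_k)$.
> 4. With $r_k=\operatorname{prox}_G(Kx_k+\mu_k)$, let
> $$v_k=\Big(x_k-a_k-\kappa^{-1}\big[\nabla f_1(x_k)+K^*(Kx_k-r_k)\big],\ \ K\hat s_k-r_k\Big).$$
> 5. Set $w_{k+1}=w_k+\gamma_k(v_k+\xi_k)+\alpha_k(w_0-w_k)$.

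The errors are $\lambda_k$, $\lambda_k^s$ and $\xi_k$. Only the sum $v_k+\xi_k$ is computed. If $\nabla f_1$ and $\operatorname{prox}_g$ are returned with errors $\lambda_k^f$ and $\lambda_k^g$, then
$$\xi_k=\big(\kappa^{-1}(T^*\lambda_k^g-\lambda_k^f),\,-(\lambda_k^g,0)\big).$$
The real number $\lambda_k^s$ may have either sign. The LMO model of [1] is the case $\theta=1$.

Let $\mathcal F_k$ contain all the randomness preceding iteration $k$. For any sequence $(u_k)$, a bar denotes the average
$$\bar u_k=\frac1{\Omega_k}\sum_{i\le k}\omega_iu_i,\qquad\omega_i=\gamma_i\tau_{i+1},\qquad\Omega_k=\sum_{i\le k}\omega_i\ge\frac{\Gamma_k^2}2.$$

### 3.1 Assumptions

#### 3.1.1 Assumptions on the functions

- **(A.1)** $f_0,h\in\Gamma_0(\mathcal H_p)$, $g\in\Gamma_0(\mathcal H_v)$, and $C$ is weakly compact.
- **(A.2)** $f_1:\mathcal H_p\to\mathbb R$ is convex with $L$-Lipschitz gradient. The function $f_0$ is differentiable on a neighborhood of $C$, and there is $\zeta:\,]0,1]\to\mathbb R_+$ such that, for $x,s\in C$ and $\gamma\in\,]0,1]$,
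$$f_0(x+\gamma(s-x))\le f_0(x)+\gamma\langle\nabla f_0(x),s-x\rangle+\zeta(\gamma).$$
- **(A.3)** $\Phi^\star$ is finite and $\mathcal M\ne\emptyset$.

These assumptions hold throughout, and they imply $\mathcal S\neq\emptyset$. The next two are used only where stated.

- **(A.4)** For some $M$, the set $\partial g(Tx)$ has an element of norm at most $M$ for every $x\in C$.
- **(A.5)** $h$ is bounded on $C$, and there is $\varrho>0$ such that $b-\varrho e/\|e\|\in AC$ for all nonzero $e\in AC-b$.

**Remark 3.1.** The assumptions of [1] imply all five, with $f_1=0$. Conditions (A.1) and (A.4) are assumed there, and (A.2) follows from $(F,\zeta)$-smoothness after rescaling $\zeta$. In (A.5), boundedness follows from the Lipschitz continuity of $h$. The radius $\varrho$ comes from the qualification conditions of [1], through the open mapping theorem or through $A(\operatorname{ri}C)=\operatorname{ri}(AC)$.

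For (A.3), let $(x^\star,\mu^\star)$ be a saddle point in the sense of [1]. By (A.4), the infimal convolution $g_M$ of $g$ with $M\|\cdot\|$ is a Lipschitz convex minorant of $g$ that equals $g$ on $TC$. The sum rule gives $\nu\in\partial g_M(Tx^\star)\subset\partial g(Tx^\star)$ such that $x^\star$ minimizes $f+h+\langle T^*\nu+A^*\mu^\star,\cdot\rangle$. Hence $(\nu,\mu^\star)\in\mathcal M$.

#### 3.1.2 Assumptions on the parameters and error terms

- **(P.1)** The steps $\gamma_k\in\,]0,\theta]$ are deterministic, $\sum\gamma_k=\infty$, and $\sum(\gamma_k^2+\zeta(\gamma_k/\theta))<\infty$.
- **(P.2)** $\sum\gamma_k\mathbb E_k\|\lambda_k\|<\infty$ a.s.
- **(P.3)** For some $p\in[1,2]$, the normalized error $\chi_k=(\xi_k,\lambda_k^s)/(1+\|w_k\|)$ satisfies
$$\sum_k\gamma_k\|\mathbb E_k\chi_k\|+\sum_k\gamma_k^p\,\mathbb E_k\|\chi_k\|^p<\infty\quad\text{a.s.}$$

Since $\gamma_k\le\theta$, the iterates $x_k$ stay in $C$. The step size and error conditions of [1] imply (P.1)–(P.3) with $\theta=p=1$. For $p>1$, only the bias of $\chi_k$ has to be summable against $\gamma_k$.

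## 4 Main Results

Fix $x^\star\in\mathcal S$. The limit of the iterates will be
$$x^\dagger=\Pi_{\mathcal S}\big(x_0+\kappa^{-1}\nabla f_1(x^\star)\big),\qquad\mu^\dagger=\Pi_{\mathcal M}(\mu_0).$$
We measure the accuracy of $x\in C$ by
$$\mathcal E(x)=\inf_{r\in\mathcal Y}\big\{\mathcal L(x,r,\mu^\dagger)-\Phi^\star+\|Kx-r\|\big\}.$$
This quantity is finite even when $g$ is an indicator, and it controls the usual ones.

### 4.1 Preparatory Results

**Lemma 4.1.** *For $x\in C$ we have $\|Ax-b\|\le\mathcal E(x)$. Under (A.4), we also have $|\Phi(x)-\Phi^\star|\le(1+M+\|\mu^\dagger\|)\,\mathcal E(x)$.*

*Proof.* Only points $r=(y,b)$ contribute to the infimum, which gives the first claim. By (A.4), $g(Tx)\le g(y)+M\|Tx-y\|$. Hence $\Phi(x)\le\mathcal L(x,r,\mu^\dagger)+(M+\|\mu^\dagger\|)\|Kx-r\|$. Conversely, $\mathcal L(x,(Tx,b),\mu^\dagger)\ge\Phi^\star$ gives $\Phi(x)-\Phi^\star\ge-\|\mu^\dagger\|\|Ax-b\|$. ∎

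In the setting of [1], the Lagrangian gap $\Phi(x)+\langle\mu^\star,Ax-b\rangle-\Phi^\star$ is therefore $O(\mathcal E(x))$ for every dual solution $\mu^\star$. The same holds for $\psi(\|x-x^\star\|)$ when $\Phi$ is uniformly convex with modulus $\psi$.

**Normalization.** Move the affine function $f_1(x^\star)+\langle\nabla f_1(x^\star),\cdot-x^\star\rangle$ from $f_1$ to $f_0$, and add $\kappa^{-1}\nabla f_1(x^\star)$ to every $a_k$, including $a_0$. This changes neither the recursion nor the validity of the assumptions. We may therefore suppose that
$$f_1\ge0=f_1(x^\star),\qquad\text{and hence}\qquad\|\nabla f_1\|^2\le2Lf_1.\tag{1}$$
Then $w^\dagger=(x^\dagger,\mu^\dagger)$ is the projection of $w_0$ onto $\mathcal S\times\mathcal M$. Put $\varphi=f_0+h$ and
$$P(x)=\varphi(x)-\varphi(x^\star)+\langle\mu^\dagger,K(x-x^\star)\rangle,\qquad Q(r)=G(r)-G(Kx^\star)-\langle\mu^\dagger,r-Kx^\star\rangle,$$
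so that
$$\mathcal L(x,r,\mu^\dagger)-\Phi^\star=P(x)+f_1(x)+Q(r).\tag{2}$$
The left side is nonnegative, so $Q\ge0$ and $P+f_1\ge0$. Since $P$ is convex, $P(x^\star)=0$ and $f_1(x)=O(\|x-x^\star\|^2)$, we also have $P\ge0$. It follows that $f_1$ and $\nabla f_1$ vanish on $\mathcal S$. In particular, $x^\dagger$ does not depend on the choice of $x^\star$.

Let $d_k=x_k-a_k$, $\rho_k=Kx_k-r_k$ and $q_k=\mu_k+\rho_k$. By definition of the prox, $q_k\in\partial G(r_k)$. For $y\in C$, let $w^y=(y,\mu^\dagger)$, and define the nonnegative quantities
$$R_k=P(x_k)+\tfrac\kappa2\|d_k\|^2,\qquad V_k(y)=R_k+\tfrac12\|w_k-w^y\|^2,\qquad V_k=V_k(x^\dagger),$$
$$W_k=R_k+Q(r_k)+\tfrac12f_1(x_k)+\tfrac12\|\rho_k\|^2.$$
By (2),
$$2W_k\ge\mathcal L(x_k,r_k,\mu^\dagger)-\Phi^\star+\|\rho_k\|^2+\kappa\|d_k\|^2.\tag{3}$$

**Lemma 4.2 (Energy estimate).** *There is a constant $c$, independent of the steps and the errors, such that for all $y\in C$ and $t\in\operatorname{dom}G$,*
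$$\begin{aligned}V_{k+1}(y)\le{}&(1-\alpha_k)V_k(y)-(\gamma_k-\alpha_k)W_k+\gamma_k\big(\mathcal L(y,t,q_k)-\Phi^\star\big)\\&+\tfrac{\alpha_k}2\big(\|w^y-w_0\|^2-\|w_k-w_0\|^2\big)+e_k(y),\end{aligned}\tag{4}$$
*where*
$$e_k(y)=\gamma_k\langle\xi_k,w_k-w^y-(d_k,0)\rangle+\gamma_k\lambda_k^s/\theta+\delta_k(1+V_k),$$
$$\delta_k=c\big[\zeta(\gamma_k/\theta)+\gamma_k\|\lambda_k\|+\gamma_k^2(1+\|\chi_k\|^2)+\gamma_k/\tau_{k+1}^2\big].$$

*Proof.* We omit the index $k$. Write $m=\mu-\mu^\dagger$ and $u=\nabla f_1(x)+K^*\rho$, so that $v=(d-u/\kappa,\ K\hat s-r)$. We estimate the three parts of $V_{k+1}(y)$ in turn.

By (A.2) and convexity of $h$,
$$\varphi(x_{k+1})\le\varphi(x)-\tfrac\gamma\theta\Delta(s)-\gamma\langle K^*\mu+\kappa d+\lambda,\hat s-x\rangle+\zeta(\gamma/\theta).$$
By Step 2 and convexity of $f_0$,
$$-\tfrac1\theta\Delta(s)\le-\Delta(y)+\tfrac1\theta\lambda^s\le\varphi(y)-\varphi(x)+\langle K^*\mu+\kappa d+\lambda,y-x\rangle+\tfrac1\theta\lambda^s.$$
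Combining these and using $\|y-\hat s\|\le2D/\theta$, we get
$$P(x_{k+1})\le(1-\gamma)P(x)+\gamma P(y)+\gamma\langle K^*m+\kappa d,y-\hat s\rangle+\tfrac\gamma\theta(\lambda^s+2D\|\lambda\|)+\zeta(\gamma/\theta).\tag{5}$$

Next we expand $\|d_{k+1}\|^2$. Young's inequality gives $\alpha\langle d,a-a_0\rangle\le\frac\gamma2\|d\|^2+\frac{\gamma}{2\tau_{k+1}^2}\|a-a_0\|^2$, so
$$\begin{aligned}\tfrac\kappa2\|d_{k+1}\|^2\le{}&(1+\gamma)\tfrac\kappa2\|d\|^2+\gamma\langle d,\kappa(\hat s-x-d)+u\rangle-\gamma\langle\xi,(d,0)\rangle\\&+\tfrac{\kappa\gamma}{2\tau_{k+1}^2}\|a-a_0\|^2+\tfrac\kappa2\|d_{k+1}-d\|^2.\end{aligned}\tag{6}$$

Finally, Step 5 gives the identity
$$\begin{aligned}\tfrac12\|w_{k+1}-w^y\|^2={}&\tfrac{1-\alpha}2\|w-w^y\|^2+\gamma\langle\kappa d-u,a-y\rangle+\gamma\langle m,K\hat s-r\rangle+\gamma\langle\xi,w-w^y\rangle\\&+\tfrac\alpha2\big(\|w^y-w_0\|^2-\|w-w_0\|^2\big)+\tfrac12\|w_{k+1}-w\|^2.\end{aligned}\tag{7}$$

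The set $C$ is bounded, and $\nabla f_1$ and $\operatorname{prox}_G$ are Lipschitz. Hence $\|v\|=O(1+\|w\|)$. Also $\|w\|^2=O(1+V_k)$ and $\alpha\le\gamma$. The last two terms of (6), the last term of (7), and the terms of (5) containing $\|\lambda\|$ or $\zeta$ therefore add up to at most $\delta_k(1+V_k)$.

Now collect the inner products in (5)–(7) that do not contain $\xi$. The point $\hat s$ cancels. Using $a=x-d$, their sum divided by $\gamma$ equals
$$-2\kappa\|d\|^2+2\langle u,d\rangle+\langle\nabla f_1(x),y-x\rangle+\langle q-\mu^\dagger,Ky-r\rangle-\|\rho\|^2.\tag{8}$$
We bound the three inner products in (8) using, respectively, (1) with the choice of $\kappa$, convexity of $f_1$, and $q-\mu^\dagger\in\partial Q(r)$:
$$\begin{aligned}2\langle u,d\rangle&\le\kappa\|d\|^2+\kappa^{-1}\big(4Lf_1(x)+2\|K\|^2\|\rho\|^2\big)\le\kappa\|d\|^2+\tfrac12f_1(x)+\tfrac12\|\rho\|^2,\\ \langle\nabla f_1(x),y-x\rangle&\le f_1(y)-f_1(x),\\ \langle q-\mu^\dagger,Ky-r\rangle&\le Q(t)-Q(r)+\langle q-\mu^\dagger,Ky-t\rangle.\end{aligned}$$
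By (2), $P(y)+f_1(y)+Q(t)+\langle q-\mu^\dagger,Ky-t\rangle=\mathcal L(y,t,q)-\Phi^\star$. Adding (5)–(7) thus gives (4), with $R_k-\gamma W_k$ in place of $(1-\alpha)R_k-(\gamma-\alpha)W_k$. The former is at most the latter because $R_k\le W_k$. ∎

Multiply (4) by $\tau_{k+1}$. Since $\tau_{k+1}(1-\alpha_k)=\tau_k$ and $\tau_{k+1}(\gamma_k-\alpha_k)=\gamma_k\Gamma_k$, summation yields
$$\begin{aligned}\tau_{k+1}V_{k+1}(y)+\sum_{i\le k}\gamma_i\Gamma_iW_i\le{}&V_0(y)+\Omega_k\big(\mathcal L(y,t,\bar q_k)-\Phi^\star\big)+\sum_{i\le k}\tau_{i+1}e_i(y)\\&+\frac12\sum_{i\le k}\gamma_i\big(\|w^y-w_0\|^2-\|w_i-w_0\|^2\big).\end{aligned}\tag{9}$$
For $(y,t)=(x^\dagger,Kx^\dagger)$, the term containing $\Omega_k$ vanishes.

### 4.2 Asymptotic feasibility

**Theorem 4.3 (Feasibility).** *Under (A.1)–(A.3) and (P.1)–(P.3), almost surely, $(w_k)$ is bounded and*
$$\sum_{i\le k}\omega_iW_i=O(\Gamma_k),\qquad\|A\bar x_k-b\|\le\|K\bar x_k-\bar r_k\|=O(1/\Gamma_k).$$

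*Proof.* Lemma 2.1 and the bound $\gamma_k/\tau_{k+1}^2\le1/\tau_k-1/\tau_{k+1}$ give $\sum\delta_k<\infty$ a.s.

Let $N_k=1+\max_{i\le k}V_i$. After division by $N_k$, the first two terms of $e_k(x^\dagger)$ form the inner product of $\gamma_k\chi_k$ with a bounded $\mathcal F_k$-measurable vector. So $\sum e_k(x^\dagger)/N_k$ converges a.s., by Lemma 2.1. Applying Lemma 2.2 along each path with $t_k=\tau_{k+1}N_k$ gives
$$\sum_{i\le k}\tau_{i+1}e_i(x^\dagger)=o(\tau_{k+1}N_k).$$
By (9), $V_{k+1}\le V_0+\frac12\|w^\dagger-w_0\|^2+o(N_k)$. Hence $(N_k)$ is bounded, and so is $(w_k)$.

Lemma 2.1 now shows that $\sum\gamma_k\xi_k$ converges a.s. Moreover, $e_k(y)-e_k(x^\dagger)=\gamma_k\langle\xi_k,w^\dagger-w^y\rangle$. Therefore, on a single event of probability one,
$$\sum_{i\le k}\omega_i\xi_i=o(\Gamma_k),\qquad\sum_{i\le k}\tau_{i+1}e_i(y)=o(\Gamma_k)\quad\text{for every }y\in C.\tag{10}$$
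Since $\omega_i\le(1+1/\gamma_0)\gamma_i\Gamma_i$, the bound on $\sum\omega_iW_i$ follows from (9).

Steps 5 and 3 telescope to
$$\sum_{i\le k}\omega_i(v_i+\xi_i)=\tau_{k+1}(w_{k+1}-w_0),\qquad\sum_{i\le k}\omega_i(\hat s_i-x_i)=\tau_{k+1}x_{k+1}-x_0-\sum_{i\le k}\gamma_ix_i.\tag{11}$$
Both right sides are $O(\Gamma_k)$. Dividing by $\Omega_k$ and using (10), we find that $K\bar{\hat s}_k-\bar r_k$ and $\bar{\hat s}_k-\bar x_k$ are $O(1/\Gamma_k)$. This proves the last claim, since the second component of $\bar r_k$ is $b$. ∎

### 4.3 Optimality

**Theorem 4.4 (Optimality and strong convergence).** *Under (A.1)–(A.3) and (P.1)–(P.3), the following hold almost surely for Algorithm 1.*

*(i) Iterates: $x_k\to x^\dagger$, $\bar x_k\to x^\dagger$ and $\mu_k\to\mu^\dagger$, all in norm.*

*(ii) Values: $(f+h)(x_k)\to(f+h)(x^\dagger)$ and $\mathcal E(x_k)\to0$.*

*(iii) Rates: $\mathcal E(\bar x_k)=O(1/\Gamma_k)$ and $\mathcal L(\bar x_k,\bar r_k,\mu^\dagger)-\Phi^\star=o(1/\Gamma_k)$. In particular, under (A.4),*
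$$|\Phi(\bar x_k)-\Phi^\star|+\|A\bar x_k-b\|=O(1/\Gamma_k).$$

*Proof.* We work on a path where (10) and the conclusions of Theorem 4.3 hold.

We first locate the weak cluster points of $(\bar w_k)$. By (3), Theorem 4.3 and Jensen's inequality,
$$\bar d_k\to0,\qquad\bar\rho_k\to0,\qquad\mathcal L(\bar x_k,\bar r_k,\mu^\dagger)\to\Phi^\star.$$
Suppose that $\bar w_k\rightharpoonup(a,\mu)$ along a subsequence. Along it, $\bar x_k\rightharpoonup a$, $\bar r_k\rightharpoonup Ka$ and $\bar q_k\rightharpoonup\mu$. Weak lower semicontinuity gives $\mathcal L(a,Ka,\mu^\dagger)\le\Phi^\star$, which means $a\in\mathcal S$.

For fixed $y\in C$ and $t\in\operatorname{dom}G$, the left side of (9) is nonnegative. By (10), $\mathcal L(y,t,\bar q_k)\ge\Phi^\star-O(1/\Gamma_k)$. Passing to the limit gives $\mu\in\mathcal M$.

Thus every weak cluster point of the bounded sequence $(\bar w_k)$ lies in $\mathcal S\times\mathcal M$. It follows that
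$$\liminf_k\|\bar w_k-w_0\|^2\ge\ell:=\|w^\dagger-w_0\|^2.$$
Fix $\epsilon>0$. By Jensen's inequality, $\sum_{i\le k}\tau_{i+1}\gamma_i(\|w_i-w_0\|^2-\ell+\epsilon)\ge0$ for large $k$. The second part of Lemma 2.2 then gives
$$\sum_{i\le k}\gamma_i(\ell-\|w_i-w_0\|^2)\le\epsilon\Gamma_k+O(1).$$
Insert this in (9) with $(y,t)=(x^\dagger,Kx^\dagger)$. As $\epsilon$ is arbitrary,
$$V_k\to0,\qquad\sum_{i\le k}\omega_iW_i=o(\Gamma_k).\tag{12}$$

The first limit gives $w_k\to w^\dagger$, $d_k\to0$ and $P(x_k)\to0$. This proves (i) and the first part of (ii).

By continuity of the prox, $r_k\to\operatorname{prox}_G(Kx^\dagger+\mu^\dagger)=Kx^\dagger$. Hence $\rho_k\to0$ and $0\le Q(r_k)\le\langle q_k-\mu^\dagger,r_k-Kx^\dagger\rangle\to0$. With (2), this completes (ii).

Claim (iii) follows from (3), (12), Jensen's inequality, Theorem 4.3 and Lemma 4.1. ∎

### 4.4 Strong convergence at the optimal rate

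Condition (P.1) forces $\Gamma_k=o(\sqrt k)$, so the rate in Theorem 4.4 falls just short of $k^{-1/2}$. We now remove this loss when the errors are small and approximate function values are available. The idea is to correct an iterate of Algorithm 1 by a displacement comparable to its unknown distance from $x^\dagger$.

Assume that $\zeta(\gamma)=c_f\gamma^2$. Given $\varepsilon\in\,]0,1]$, $u\in C$, $\nu\in\mathcal Y$ and $\eta\in[0,1]$, let
$$J(x)=\min_r\Big\{\mathcal L(x,r,\nu)+\frac{\|Kx-r\|^2}{2\varepsilon}\Big\},\qquad J_\eta=J+\frac\eta2\|\cdot-u\|^2.$$
The minimum is attained at $r=\operatorname{prox}_{\varepsilon G}(Kx+\varepsilon\nu)$. We can write $J_\eta=S_\eta+h$, where $S_\eta$ is convex and satisfies the inequality in (A.2) with remainder $\Lambda\gamma^2$, for
$$\Lambda=1+c_f+\tfrac12D^2\big(1+L+\|K\|^2/\varepsilon\big).$$
Taking $r=Kx^\dagger$ gives $J(x^\dagger)\le\Phi^\star$. Young's inequality gives, for $x\in C$,
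$$J(x)\ge\Phi^\star-\tfrac\varepsilon2\|\nu-\mu^\dagger\|^2,\qquad\mathcal E(x)\le J(x)-\Phi^\star+\tfrac\varepsilon2(1+\|\nu-\mu^\dagger\|)^2.\tag{13}$$

A *call* at $x$ evaluates $\nabla S_\eta(x)$, which takes one gradient and one prox. It then obtains an LMO answer $s\in C$ for this vector and evaluates $J(x)$, $h(x)$ and $h(s)$. Each of these quantities may have an error of at most $\varepsilon/(D+3)$, the LMO error being additive. With $\Delta(y)=h(x)-h(y)+\langle\nabla S_\eta(x),x-y\rangle$, the computed values $\hat J$ of $J(x)$ and $\hat\Delta$ of $\Delta(s)$ satisfy
$$|\hat J-J(x)|\le\varepsilon,\qquad\max_C\Delta-\varepsilon\le\hat\Delta\le\Delta(s)+\varepsilon.\tag{14}$$

> **Algorithm 2.** Input: $(u,\nu,\varepsilon)$.
>
> 1. With $\eta=0$, take $n=\lceil\Lambda/\varepsilon\rceil$ Frank–Wolfe steps from $u$, of sizes $2/(i+2)$ for $0\le i<n$. Let $\hat J_*$ be the computed value of $J$ at the last point.
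> 2. Set $x=u$ and $\eta=1$. Repeatedly make a call at $x$, put $\hat\delta=\hat J+\frac\eta2\|x-u\|^2-\hat J_*$, and apply the first rule that fits:
>    - if $\hat\delta\le16\varepsilon$, return $x$;
>    - if $\hat\Delta<\hat\delta/2$, halve $\eta$;
>    - otherwise, replace $x$ by $x+\gamma(s-x)$, where $\gamma=\min\{1,\hat\delta/(8\Lambda)\}$.

**Lemma 4.5 (Localization).** *Algorithm 2 stops after $O\big(\Lambda/\varepsilon+\log(1+(J(u)-\min J)/\Lambda)\big)$ calls. Its output satisfies $J(x)\le\min J+24\varepsilon$ and*
$$\|x-u\|^2\le\max\{48\varepsilon,\ 12\|y-u\|^2\}\quad\text{for every }y\text{ with }J(y)\le\min J+\varepsilon.$$

*Proof.* Write $\delta=J_\eta(x)-\min J$ for the current point and weight.

In Step 1, (14) shows that a step of size $\gamma$ gives $\delta^+\le(1-\gamma)\delta+2\varepsilon\gamma+\Lambda\gamma^2$. Multiplying by $(i+1)(i+2)/2$ and summing, the final gap is at most $2\varepsilon+4\Lambda/(n+1)\le6\varepsilon$. Hence $-\varepsilon\le\hat J_*-\min J\le7\varepsilon$.

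Throughout Step 2 we therefore have $\delta-8\varepsilon\le\hat\delta\le\delta+2\varepsilon$. Before termination, $\hat\delta>16\varepsilon$, so $\delta>14\varepsilon$ and $\hat\delta\ge2\delta/3$.

Let $y$ be as in the statement. Convexity and (14) give
$$\hat\Delta\ge J_\eta(x)-J_\eta(y)-\varepsilon\ge\hat\delta-4\varepsilon-\tfrac\eta2\|y-u\|^2.$$
A halving thus requires $\eta\|y-u\|^2>8\varepsilon$. Consequently, at all times,
$$1/\eta\le\max\{1,\ \|y-u\|^2/(4\varepsilon)\}.\tag{15}$$
In particular there are at most $D^2/(4\varepsilon)\le\Lambda/\varepsilon$ halvings. None of them increases $\delta$.

When $x$ moves, $\Delta(s)\ge\hat\delta/2-\varepsilon\ge3\hat\delta/8$. Therefore
$$\delta^+\le\delta-\gamma\big(\tfrac38\hat\delta-\Lambda\gamma\big)\le\delta-\tfrac14\gamma\hat\delta\le\delta-\min\Big\{\frac\delta6,\frac{\delta^2}{72\Lambda}\Big\}.$$
While $\delta>12\Lambda$, each move multiplies $\delta$ by at most $5/6$. Afterwards, each move increases $1/\delta$ by at least $1/(72\Lambda)$. This proves the bound on the number of calls.

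At termination, $\delta\le24\varepsilon$. This bounds both $J(x)-\min J$ and $\frac\eta2\|x-u\|^2$, and (15) finishes the proof. ∎

The complete method runs in stages $j=1,2,\dots$, with $\varepsilon_j=2^{-j}$. Stage $j$ performs one more iteration of Algorithm 1, with $\theta=1$ and $\gamma_i=1/(i+1)$. It then applies Algorithm 2 to $(x_j,\mu_j,\varepsilon_j)$. Let $(X_k,Y_k)$ consist of the output and the multiplier $\mu_j$ of the last stage completed within $k$ calls, counting an iteration of Algorithm 1 as one call.

**Theorem 4.6 (Optimal rate).** *Assume (A.1)–(A.3) with $\zeta(\gamma)=c_f\gamma^2$. Suppose that every oracle error in stage $j$ is at most $\varepsilon_j/(D+3)$.*

*(i) $(X_k,Y_k)\to(x^\dagger,\mu^\dagger)$ in norm.*

*(ii) $\mathcal E(X_k)=O(k^{-1/2})$. If $T=0$ and $A=0$, then $\Phi(X_k)-\Phi^\star=O(1/k)$.*

*(iii) Assume also (A.4) and (A.5), and that products with $A$ and $A^*$ are exact. One can append $4^j$ LMO calls to stage $j$ so that (i) and the bound $\mathcal E(X_k)=O(k^{-1/2})$ remain true and, for some $c>0$,*
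$$\|AX_k-b\|=O(e^{-ck}).$$

Both rates in (ii) match the worst-case lower bounds of [7], which apply even to methods whose iterates do not converge.

*Proof.* The errors made in Algorithm 1 are summable, so Theorem 4.4 applies to $(x_j,\mu_j)$.

For large $j$ we have $\|\mu_j-\mu^\dagger\|^2\le2$, and (13) gives $J(x^\dagger)\le\min J+\varepsilon_j$. By Lemma 4.5 with $y=x^\dagger$, the distance from the output of stage $j$ to $x_j$ tends to zero. This proves (i).

By (13) and Lemma 4.5, the output of stage $j$ has $\mathcal E=O(\varepsilon_j)$. Also $J(x_j)\le\mathcal L(x_j,Kx^\dagger,\mu_j)+\Lambda$, so $J(x_j)-\min J=O(\Lambda)$ by Theorem 4.4 and (13). Stage $j$ thus takes $O(\Lambda/\varepsilon_j)$ calls. This is $O(4^j)$ in general and $O(2^j)$ if $K=0$. Summing over the stages proves (ii).

For (iii), start from the output $x$ of Algorithm 2 and repeat the following step $4^j$ times, stopping if $e=Ax-b$ vanishes. Query the LMO at $A^*e/(\varepsilon_j\|e\|)$ to obtain $s$, then move to the point of $[x,s]$ that minimizes $\|A\cdot-b\|$.

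Compare $s$ with a point $y\in C$ such that $Ay-b=-\varrho e/\|e\|$. Since $h$ is bounded on $C$, for large $j$ we obtain
$$\langle e,As-b\rangle\le-\varrho\|e\|/2.$$
With $d=A(x-s)$, this gives $\varrho\|e\|/2\le\langle e,d\rangle<\|d\|^2$. The step is therefore $\gamma=\langle e,d\rangle/\|d\|^2$, and the new residual satisfies $\|e^+\|^2=\|e\|^2-\gamma\langle e,d\rangle$. Hence
$$\|e^+\|^2\le\Big(1-\frac{\varrho^2}{4\|A\|^2D^2}\Big)\|e\|^2,\qquad\|e^+\|\le\|e\|-\frac{\gamma\varrho}4.$$
The first inequality gives the geometric rate, because $k=O(4^j)$.

The initial residual is $O(\varepsilon_j)$, so by the second inequality the step sizes sum to $O(\varepsilon_j)$. The point thus moves by $O(\varepsilon_j)$. The convex function $\Phi$ is bounded on $C$ by (A.2), (A.4) and (A.5), so it increases by $O(\varepsilon_j)$. We conclude with Lemma 4.1 and the bound $\mathcal E(x)\le\Phi(x)-\Phi^\star+(1+\|\mu^\dagger\|)\|Ax-b\|$, obtained from $r=(Tx,b)$. ∎

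### 4.5 Sharpness of the error condition

For deterministic errors, Theorem 4.4 requires summability against the steps. We show that no other norm condition gives more.

Let $E$ be a Banach space of real sequences that contains the finitely supported ones. Suppose that $E$ is *solid*: if $e\in E$ and $|e'_k|\le|e_k|$ for all $k$, then $e'\in E$ and $\|e'\|\le\|e\|$. Weighted $\ell^q$ spaces and Orlicz spaces are examples.

A *method* is any rule, possibly randomized, that accesses $f$ only through one gradient query per iteration. It *tolerates* $E$ if the following holds on every problem satisfying (A.1)–(A.3): whenever the sizes of its successive oracle errors are bounded by a fixed sequence in $E$, its primal iterates a.s. converge weakly to a solution.

**Theorem 4.7.** *Fix $\theta=1$ and a function $\zeta$ with $\zeta(\gamma)=o(\gamma)$ as $\gamma\to0$. The following are equivalent.*

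*(a) Some method tolerates $E$.*

*(b) Some sequence tending to zero does not belong to $E$.*

*(c) There are steps satisfying (P.1) such that $\sum\gamma_k|e_k|<\infty$ for all $e\in E$.*

*In that case, Algorithm 1 tolerates $E$ and its convergence is strong.*

*Proof.* The implication (c)⇒(a) and the last assertion follow from Theorem 4.4 with $p=1$.

(a)⇒(b). Take $f(x)=\vartheta x$, $h=\iota_{[-1,1]}$, $g=0$ and $A=0$. We build consecutive blocks of iterations, answering all gradient queries in block $j$ with $\vartheta_j=(-1)^j/j$.

If block $j$ were continued forever, the answers would be valid for $\vartheta=\vartheta_j$ with finitely supported errors. The iterates would then converge a.s. to $(-1)^{j+1}$. We can therefore end the block at a deterministic time at which the iterate is within $1/2$ of $(-1)^{j+1}$ with probability at least $1-2^{-j}$.

By the Borel–Cantelli lemma, the iterates produced from the full sequence of answers diverge a.s. These answers are valid for $\vartheta=0$, with errors tending to zero. That error sequence is therefore not in $E$.

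(b)⇒(c). If the norms $\|\mathbf 1_{[0,n]}\|$ were bounded, the truncations of any null sequence would be Cauchy in $E$, contradicting (b). So choose $n_j$ with $\|\mathbf 1_{[0,n_j]}\|\ge4^j$ for $j\ge1$.

Take a norming functional for $\mathbf 1_{[0,n_j]}$ on the sequences supported in $[0,n_j]$, and let $\pi^j_k$ be the absolute values of its coefficients. Then $\sum_k\pi_k^j\ge4^j$, and solidity gives $\sum_k\pi_k^j|e_k|\le\|e\|$. The positive weights
$$\pi_k=2^{-k}\|\mathbf 1_{\{k\}}\|+\sum_{j\ge1}2^{-j}\pi_k^j$$
thus satisfy $\sum\pi_k=\infty$ and $\sum\pi_k|e_k|\le3\|e\|$.

Choose $t_j\in\,]0,2^{-j}]$ such that $\zeta(\gamma)\le2^{-j}\gamma$ on $]0,t_j]$. Set $\gamma_k=\min\{\pi_k,t_j\}$ on the $j$th of a sequence of consecutive blocks, ending each block when the sum of its steps first reaches $1$. Then $\sum\gamma_k=\infty$, while block $j$ contributes at most $4\cdot2^{-j}$ to $\sum(\gamma_k^2+\zeta(\gamma_k))$. Since $\gamma_k\le\pi_k$, (c) holds. ∎

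## 5 Stochastic Examples

In this section $f=f_1$, so that $\zeta=0$ and $\lambda_k=0$. We also suppose that $h$ is bounded on $C$. Consider the following oracles.

- **(E.1)** The gradient and prox errors are conditionally centered, with uniformly bounded conditional $p$th moments for some $p\in\,]1,2]$.
- **(E.2)** The LMO satisfies $\Delta_k(s_k)\ge0$ and $\mathbb E_k\Delta_k(s_k)\ge\theta\max_C\Delta_k$.

Condition (E.1) covers risk minimization with one sample per iteration, and it asks for no smoothness of the individual samples.

Condition (E.2) holds for any heuristic that is exact with conditional probability at least $\theta$, provided we keep the better of its answer and $x_k$. We do not need to know when it succeeds. Scanning a random fraction $\theta$ of the vertices of a polytope is one instance. The condition also holds, with $\theta=1/n$, when $h$ is separable over $n$ blocks and a single uniformly random block is optimized.

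ICGALP itself fails under (E.1). For $f(x)=x$ on $[-1,1]$ with independent symmetric gradient noise $\pm2$, its LMO answers are independent random signs, so $\mathbb Ex_k\to0$, whereas the solution is $-1$.

**Proposition 5.1.** *Assume (E.1) and (E.2).*

*(i) With $\gamma_k=\theta(k+1)^{-1/p}/\log(k+3)$, Theorem 4.4 applies. The iterates converge strongly and, a.s.,*
$$\mathcal E(\bar x_k)=O\big(k^{-(1-1/p)}\log k\big).$$

*(ii) If $p=2$ and $\gamma_k=\gamma/\sqrt{k+1}$ with $\gamma>0$ small enough, then $\mathbb E\,\mathcal E(\bar x_k)=O(k^{-1/2})$.*

*Proof.* Step 2 holds with $\lambda_k^s=\mathbb E_k\Delta_k(s_k)-\Delta_k(s_k)$. This variable is conditionally centered, and $|\lambda_k^s|\le\max_C\Delta_k=O(1+\|w_k\|)$. Hence $\mathbb E_k\chi_k=0$ and $\mathbb E_k\|\chi_k\|^p\le\sigma^p$ for a constant $\sigma$.

For the steps in (i), we have $\sum\gamma_k^p<\infty$ and $\Gamma_k\asymp k^{1-1/p}/\log k$. This proves (i).

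For (ii), we have $\mathbb E_ke_k(x^\dagger)\le\alpha_kb_k(1+V_k)$, where
$$b_k=c\big[(1+\sigma^2)\gamma_k\tau_{k+1}+1/\tau_{k+1}\big]\longrightarrow2c(1+\sigma^2)\gamma^2.$$
If this limit is below $1/2$, then (4) gives $\mathbb EV_{k+1}\le(1-\alpha_k/2)\mathbb EV_k+O(\alpha_k)$ for large $k$. So $\mathbb EV_k$ is bounded, and (9) gives $\sum_{i\le k}\omega_i\mathbb EW_i=O(\sqrt k)$.

The weights $\omega_i$ are bounded, so $\mathbb E\|\sum_{i\le k}\omega_i\xi_i\|^2=O(k)$. Since $\Omega_k\asymp k$, the claim follows from (3) and (11). ∎

The exponent $1-1/p$ is the minimax exponent for gradient noise with $p$ moments, even when projections are allowed [26]. We do not claim convergence of the iterates for the steps in (ii).

## 6 Conclusion

With one gradient, one prox and one linear minimization per iteration, the primal and dual iterates for $(\mathscr P)$ can be made to converge strongly whenever a multiplier exists. Random errors may persist in all three oracles. For systematic errors, weighted summability covers every solid norm condition under which any method has convergent iterates. When the errors are small, strong convergence costs nothing in the order of the rate.

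Some limitations remain. Unlike ICGALP, Algorithm 1 needs upper bounds on $\|K\|$ and $L$, and its rates concern the averaged iterate. Under persistent noise, our almost sure rate exceeds the minimax rate by a logarithmic factor. Theorem 4.6 has no such factor, but it uses approximate function values and a curvature bound.
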